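# A Short Proof of Convergence for Stochastic Gradient Descent on the Regularized Nikaido-Isoda Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsaknakis and Hong (2021) proved that a projected stochastic gradient method, applied to the Regularized Nikaido-Isoda (RNI) function of a non-convex zero-sum game, approaches stationarity at rate $1/T$, up to four additive errors. We give a short, self-contained proof of their theorem, with their constants. Completing a square yields both the gradient of the RNI function and its descent inequality. This replaces Danskin's theorem, the Lipschitz analysis of the best responses, and the Lipschitz analysis of the gradient. One first-moment estimate then accounts for bias, variance and inexact subproblem solutions together. The proof also removes two of the four errors, at least triples the range of stepsizes, and allows a single mini-batch per iteration.

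## 1 INTRODUCTION

We study the *two-player zero-sum game* with equilibrium conditions

$$
x^*\in\arg\min_{x\in\mathcal X} f(x,y^*),\qquad y^*\in\arg\max_{y\in\mathcal Y} f(x^*,y). \tag{1}
$$

The payoff $f(x,y)=\mathbb E[F(x,y;w)]$ is smooth and is accessed through samples. It need not be convex in $x$ or concave in $y$. A pair that satisfies the first-order optimality conditions of both problems in (1) is a *First-order Nash Equilibrium (FNE)*.

Tsaknakis and Hong (2021) identified the FNEs with the global minimizers of the RNI function $P$, and proposed the RNI-SGD algorithm to minimize it. Their main result (their Theorem 1) bounds the average squared stationarity gap of $P$ along the iterates. There are two obstacles to such a bound: $P$ is defined through optimization subproblems, and solving these on a sample biases the gradient estimator. Our aim is to deal with both as directly as possible.

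### 1.1 Related Work

**Gradient Methods for RNI Functions.** The original analysis computes $\nabla P$ by Danskin's theorem, proves that it is Lipschitz, and bounds both the bias and the mean squared error of its estimator (Tsaknakis and Hong, 2021, Lemma 1 and Propositions 2 and 3). Our comparisons refer to the main text of that paper; we have not consulted its supplement.

The closest later work known to us is that of Marrinan et al. (2025), on stochastic games with convex player objectives. They obtain smoothness of the RNI function from Danskin's theorem and a Lipschitz bound for the best-response map, and they also show that the function itself is Lipschitz. Dong et al. (2026) take the same route to smoothness for a related deterministic penalty. This route is standard in min-max optimization (Lin et al., 2020, Lemma 4.3).

**Origins of the Tools.** The individual devices we use are classical. Proving that a value function is differentiable by trapping it between two differentiable functions is an idea of Benveniste and Scheinkman (1979), developed by Clausen and Strub (2020). Our completion of the square adapts the usual argument that a strongly convex function has a smooth conjugate (Rockafellar and Wets, 1998, Chapter 12). Devolder et al. (2014) work systematically with quadratic upper models in place of Lipschitz gradients. The comparison of sampled and exact minimizers is the standard perturbation argument for strongly monotone problems (cf. Dafermos, 1988). The decrease along an exact projected step is textbook material (Beck, 2017, Chapter 10). All of these arguments are written out where we use them.

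### 1.2 Contributions

We reprove the theorem of Tsaknakis and Hong without using any of their auxiliary results. Three choices make the proof short.

- We write $P(z)=\max_u\psi(z,u)$ and use the fact that $\psi$ is *concave in each argument separately*. One chain of inequalities then gives the gradient formula and the descent inequality. We never compare best responses at two different points.
- We measure sampling errors only at points that are *fixed before the samples are drawn*. No separate bias estimate is needed, and the two mini-batches of an iteration need not be independent.
- We apply the descent inequality to the *exact* projected step, and pass to the actual step by the Lipschitz continuity of $P$. No cross terms or squared errors arise.

| | Tsaknakis and Hong (2021) | This paper |
|---|---|---|
| Formula for $\nabla P$ | Danskin's theorem | Inequality (8) |
| Curvature of $P$ | Lipschitz continuity of $\nabla P$ | The same inequality |
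| Gradient estimator | Bias and mean squared error | One first moment |
| Additive errors | Four | Two |
| Stepsize | $\alpha<2/(3\bar L)$ | $\alpha<2/K$, with $K\le\bar L$ |

Table 1: Ingredients and conclusions of the two analyses.

## 2 THE REGULARIZED NIKAIDO-ISODA (RNI) FUNCTION

### 2.1 RNI Formulation

All norms are Euclidean, and $\mathcal Z=\mathcal X\times\mathcal Y$.

**Assumption 1.**

1. *The sets $\mathcal X,\mathcal Y$ are non-empty, convex and compact, with diameter at most $D$.*
2. *The payoff $f$ is continuously differentiable, and on $\mathcal Z$*
$$
\begin{aligned}
\|\nabla_x f(x,y)-\nabla_x f(x',y')\|&\le L_x(\|x-x'\|+\|y-y'\|),\\
\|\nabla_y f(x,y)-\nabla_y f(x',y')\|&\le L_y(\|x-x'\|+\|y-y'\|).
\end{aligned}\tag{2}
$$
3. *On $\mathcal Z$ we have $\|\nabla_x f\|\le c_x$ and $\|\nabla_y f\|\le c_y$.*

Fix $L>\max\{L_x,L_y\}$ throughout. For $z=(x,y)$ and $u=(p,q)$ in $\mathcal Z$, define

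$$
\psi(z,u)=f(x,q)-f(p,y)-\frac L2\|p-x\|^2-\frac L2\|q-y\|^2,\qquad P(z)=\max_{u\in\mathcal Z}\psi(z,u). \tag{3}
$$

The maximization separates in $p$ and $q$, so $P$ is the RNI function in equation (10) of Tsaknakis and Hong (2021). We write

$$
g(z,u)=\nabla_z\psi(z,u)=\begin{bmatrix}L(p-x)+\nabla_x f(x,q)\\ L(q-y)-\nabla_y f(p,y)\end{bmatrix}, \tag{4}
$$

and use the constants

$$
\begin{gathered}
\mu_x=L-L_x,\qquad \mu_y=L-L_y,\qquad a=\sqrt{L^2+L_y^2},\qquad b=\sqrt{L^2+L_x^2},\\
K=\frac{a^2}{\mu_x}+\frac{b^2}{\mu_y},\qquad c=4LD+c_x+c_y .
\end{gathered}\tag{5}
$$

### 2.2 Properties of the RNI Formulation

If $h$ has an $\ell$-Lipschitz gradient and $\ell<L$, then $\pm h-\frac L2\|\cdot-v\|^2$ is $(L-\ell)$-strongly concave for every $v$. Hence $\psi(z,\cdot)$ is the sum of a $\mu_x$-strongly concave function of $p$ and a $\mu_y$-strongly concave function of $q$. We denote its unique maximizer by $\bar u=(\bar x,\bar y)$, suppressing the dependence on $z$. For the same reason, $\psi(\cdot,u)$ is the sum of a concave function of $x$ and a concave function of $y$.

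Changing first $p$ and then $q$ in (4), and applying (2), gives

$$
\|g(z,u)-g(z,u')\|\le a\|p-p'\|+b\|q-q'\|. \tag{6}
$$

**Lemma 1.** *Under Assumption 1, $P$ is non-negative, $c$-Lipschitz and differentiable on $\mathcal Z$. Its gradient is $\nabla P(z)=g(z,\bar u)$, and*

$$
P(z+d)\le P(z)+\langle\nabla P(z),d\rangle+\frac K2\|d\|^2\qquad\text{for all } z,\ z+d\in\mathcal Z. \tag{7}
$$

*Proof.* We have $P(z)\ge\psi(z,z)=0$. Since $\|g\|\le 2LD+c_x+c_y\le c$, the function $P$ is a maximum of $c$-Lipschitz functions, and so is $c$-Lipschitz.

Take any $u=(p,q)\in\mathcal Z$, and put $\rho=\|p-\bar x\|$ and $\tau=\|q-\bar y\|$. Strong concavity and the optimality of $\bar u$ give $\psi(z,u)\le P(z)-\frac{\mu_x}2\rho^2-\frac{\mu_y}2\tau^2$. Using concavity in $z$, then this bound together with (6), and finally maximizing over $\rho$ and $\tau$, we obtain

$$
\begin{aligned}
\psi(z+d,u)&\le\psi(z,u)+\langle g(z,u),d\rangle\\
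&\le P(z)+\langle g(z,\bar u),d\rangle+\Big(a\rho\|d\|-\frac{\mu_x}2\rho^2\Big)+\Big(b\tau\|d\|-\frac{\mu_y}2\tau^2\Big)\\
&\le P(z)+\langle g(z,\bar u),d\rangle+\frac K2\|d\|^2 .
\end{aligned}
$$

Since $u$ was arbitrary,

$$
\psi(z+d,\bar u)\le P(z+d)\le P(z)+\langle g(z,\bar u),d\rangle+\frac K2\|d\|^2. \tag{8}
$$

Both outer expressions equal $P(z)+\langle g(z,\bar u),d\rangle+o(\|d\|)$ as $d\to0$. This proves the gradient formula, and the right inequality is then (7). □

**Remark 1.** *Derivatives of $P$ are taken relative to $\mathcal Z$. If $\mathcal Z$ has empty interior, a gradient is determined only up to a vector normal to the affine hull of $\mathcal Z$, which has no effect on a projected step. In all cases $g(z,\bar u)$ is the vector that Tsaknakis and Hong use for $\nabla P(z)$.*

## 3 THE ALGORITHM AND ITS THEORETICAL ANALYSIS

### 3.1 Preliminaries

**Assumption 2.** *The payoff is $f(x,y)=\mathbb E[F(x,y;w)]$ with $w\sim\mathcal W$, where:*

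1. *Every $F(\cdot,\cdot;w)$ is continuously differentiable and satisfies (2).*
2. *At every point of $\mathcal Z$, and for $j\in\{x,y\}$, we have $\mathbb E[\nabla_jF]=\nabla_jf$ and $\mathbb E\|\nabla_jF-\nabla_jf\|^2\le\sigma^2$.*

**Remark 2.** *The hypotheses of the original theorem imply Assumptions 1 and 2, because (2) passes from $F$ to $f$ by taking expectations. They also require second derivatives, which we do not use.*

A mini-batch $\mathbf w=(w_1,\dots,w_n)$ consists of $n$ independent draws from $\mathcal W$. The average $\tilde f(z;\mathbf w)=\frac1n\sum_{i}F(z;w_i)$ satisfies (2). By independence, at every fixed $z\in\mathcal Z$,

$$
\mathbb E\|\nabla_j\tilde f(z;\mathbf w)-\nabla_jf(z)\|^2\le s^2,\qquad j\in\{x,y\},\qquad s:=\frac{\sigma}{\sqrt n}. \tag{9}
$$

### 3.2 Algorithm

**Algorithm 1: RNI-SGD** (Tsaknakis and Hong, 2021)

Input: $z^0\in\mathcal Z$, a stepsize $\alpha>0$, and tolerances $\delta_x,\delta_y\ge0$. For $r=0,\dots,T-1$, with $z^r=(x^r,y^r)$:

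1. Draw mini-batches $\mathbf w^r$ and $\tilde{\mathbf w}^r$, independently of the past.
2. Compute $\hat u^r=(\hat x^r,\hat y^r)\in\mathcal Z$ with $\|\hat x^r-\tilde x^r\|\le\delta_x$ and $\|\hat y^r-\tilde y^r\|\le\delta_y$, where
$$
\begin{aligned}
\tilde x^r&=\arg\min_{p\in\mathcal X}\Big\{\tilde f(p,y^r;\mathbf w^r)+\frac L2\|p-x^r\|^2\Big\},\\
\tilde y^r&=\arg\min_{q\in\mathcal Y}\Big\{-\tilde f(x^r,q;\mathbf w^r)+\frac L2\|q-y^r\|^2\Big\}.
\end{aligned}
$$
3. Set $z^{r+1}=\operatorname{proj}_{\mathcal Z}\big(z^r-\alpha\,\tilde g^r(z^r,\hat u^r)\big)$, where $\tilde g^r$ is the map (4) with $\tilde f(\cdot\,;\tilde{\mathbf w}^r)$ in place of $f$.

### 3.3 Theoretical Analysis

Let $e^r=\tilde g^r(z^r,\hat u^r)-\nabla P(z^r)$ be the total error in the search direction. We bound it in terms of the constants of the original theorem:

$$
\begin{gathered}
\tilde\sigma_x^2=s^2\Big(\frac{2L^2}{\mu_x^2}+\frac{4L_x^2}{\mu_y^2}+1\Big),\qquad
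\tilde\sigma_y^2=s^2\Big(\frac{2L^2}{\mu_y^2}+\frac{4L_y^2}{\mu_x^2}+1\Big),\\
\hat\sigma=\tilde\sigma_x+\tilde\sigma_y,\qquad \tilde\sigma^2=2(\tilde\sigma_x^2+\tilde\sigma_y^2),\qquad
\delta=2(L+L_y)\delta_x+2(L+L_x)\delta_y .
\end{gathered}
$$

**Lemma 2.** *Under Assumptions 1 and 2, $\ \mathbb E\|e^r\|\le\delta/2+\hat\sigma$ for every $r$.*

*Proof.* Condition on the past and drop the index $r$, so that $z$ and $\bar u$ are fixed. Let $h(p)=f(p,y)+\frac L2\|p-x\|^2$, and define $\tilde h$ in the same way from $\tilde f(\cdot\,;\mathbf w)$. Their minimizers over $\mathcal X$ are $\bar x$ and $\tilde x$, so

$$
\langle\nabla h(\bar x),\bar x-\tilde x\rangle\le0\le\langle\nabla\tilde h(\tilde x),\bar x-\tilde x\rangle .
$$

Since $\tilde h$ is $\mu_x$-strongly convex, it follows that

$$
\mu_x\|\bar x-\tilde x\|^2\le\langle\nabla\tilde h(\bar x)-\nabla\tilde h(\tilde x),\bar x-\tilde x\rangle\le\langle\nabla\tilde h(\bar x)-\nabla h(\bar x),\bar x-\tilde x\rangle .
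$$

Here $\nabla\tilde h(\bar x)-\nabla h(\bar x)$ is the sampling error of $\nabla_xf$ at the fixed point $(\bar x,y)$. Cauchy-Schwarz and (9) give $\mathbb E\|\tilde x-\bar x\|\le s/\mu_x$. Likewise, $\mathbb E\|\tilde y-\bar y\|\le s/\mu_y$.

Now write

$$
e=\big[\tilde g(z,\hat u)-\tilde g(z,\bar u)\big]+\big[\tilde g(z,\bar u)-g(z,\bar u)\big].
$$

We bound the first bracket by (6), which holds for every realization of $\tilde g$. The second bracket consists of the sampling errors at the fixed points $(x,\bar y)$ and $(\bar x,y)$, so its mean squared norm is at most $2s^2$. Therefore

$$
\mathbb E\|e\|\le a\delta_x+b\delta_y+s\Big(\frac a{\mu_x}+\frac b{\mu_y}+\sqrt2\Big). \tag{10}
$$

It remains to compare constants. Clearly $a\delta_x+b\delta_y\le\delta/2$. Both $b-a$ and $1/\mu_x-1/\mu_y$ have the sign of $L_x-L_y$, so $a/\mu_x+b/\mu_y\le b/\mu_x+a/\mu_y$. Put $A=L/\mu_x\ge1$ and $\lambda=b/\mu_x$. Then $2\lambda^2=4A^2-4A+2\le(2A-\frac12)^2$, and hence

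$$
\big(\lambda+1/\sqrt2\big)^2\le\lambda^2+2A=2A^2+1 .
$$

Thus $s(b/\mu_x+1/\sqrt2)\le\tilde\sigma_x$, and by symmetry $s(a/\mu_y+1/\sqrt2)\le\tilde\sigma_y$. Adding these bounds the last term of (10) by $\hat\sigma$. □

Stationarity is measured by the gradient mapping

$$
G_\alpha^r=\frac1\alpha\Big(z^r-\operatorname{proj}_{\mathcal Z}\big(z^r-\alpha\nabla P(z^r)\big)\Big).
$$

The original theorem also involves a constant $\bar L=\bar L_x+\bar L_y$ which, after collecting terms, is

$$
\bar L=2L+L_x+L_y+(L+L_x)(L+L_y)\Big(\frac1{\mu_x}+\frac1{\mu_y}\Big).
$$

We need only that $K\le\bar L$. This holds because $a^2$ and $b^2$ are at most $(L+L_x)(L+L_y)$.

In the following statement, (12) is Theorem 1 of Tsaknakis and Hong (2021), and (11) is the stronger inequality that our argument gives.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $L>\max\{L_x,L_y\}$, and write $P^0=P(z^0)$. For every $\alpha>0$ and $T\ge1$, Algorithm 1 satisfies*

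$$
\Big(\alpha-\frac{K\alpha^2}2\Big)\frac1T\sum_{r=0}^{T-1}\mathbb E\|G_\alpha^r\|^2\le\frac{\mathbb E[P^0]}T+c\alpha\Big(\frac\delta2+\hat\sigma\Big). \tag{11}
$$

*In particular, if $0<\alpha<2/(3\bar L)$ and $\bar\alpha=\alpha-3\bar L\alpha^2/2$, then*

$$
\frac1T\sum_{r=0}^{T-1}\mathbb E\|G_\alpha^r\|^2\le\frac{\mathbb E[P^0]}{\bar\alpha T}+\frac{3\bar L\alpha^2}{2\bar\alpha}\delta^2+\frac{c\alpha}{\bar\alpha}\delta+\frac{c\alpha}{\bar\alpha}\hat\sigma+\frac{3\bar L\alpha^2}{\bar\alpha}\tilde\sigma^2 . \tag{12}
$$

*Proof.* Let $v=z^r-\alpha\nabla P(z^r)$, and consider the exact step $z^+=\operatorname{proj}_{\mathcal Z}(v)=z^r-\alpha G_\alpha^r$. The projection inequality $\langle v-z^+,z^r-z^+\rangle\le0$ says that $\langle\nabla P(z^r),G_\alpha^r\rangle\ge\|G_\alpha^r\|^2$. Since projections are non-expansive, we also have $\|z^{r+1}-z^+\|\le\alpha\|e^r\|$. Lemma 1 now gives

$$
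P(z^{r+1})\le P(z^+)+c\alpha\|e^r\|\le P(z^r)-\Big(\alpha-\frac{K\alpha^2}2\Big)\|G_\alpha^r\|^2+c\alpha\|e^r\| .
$$

Take expectations and average over $r$. Lemma 2 and $P(z^T)\ge0$ yield (11).

If $\alpha<2/(3\bar L)$, then $\alpha-K\alpha^2/2\ge\bar\alpha>0$. So (11) implies (12), even without the non-negative terms in $\delta^2$ and $\tilde\sigma^2$. □

**Remark 3.** *Inequality (11) gives a convergence bound for all $0<\alpha<2/K$, a range at least three times as long as the original one. The value $\alpha=0$ is excluded only because $G_\alpha^r$ is then undefined. The proof never uses independence between $\mathbf w^r$ and $\tilde{\mathbf w}^r$, so both bounds remain valid when $\tilde{\mathbf w}^r=\mathbf w^r$.*

## 4 CONCLUSION

The convergence theorem for RNI-SGD follows from the two-sided bound (8), the first-moment estimate (10), and a comparison with the exact projected step. The argument needs only elementary properties of strongly convex functions and Euclidean projections. As in the original theorem, the conclusion is approximate stationarity for $P$. Deducing an approximate FNE from it requires further structure, such as convexity of $P$.

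## References

Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.

Benveniste, L. M. and Scheinkman, J. A. (1979). On the differentiability of the value function in dynamic models of economics. *Econometrica*, 47(3):727–732.

Clausen, A. and Strub, C. (2020). Reverse calculus and nested optimization. *Journal of Economic Theory*, 187.

Dafermos, S. (1988). Sensitivity analysis in variational inequalities. *Mathematics of Operations Research*, 13(3):421–434.

Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75.

Dong, M., Yao, Y., and Zhang, J. (2026). Obtaining game-stationary points for smooth nonconvex-nonconcave minimax problems via first-order methods. *arXiv preprint arXiv:2609.32970*.

Lin, T., Jin, C., and Jordan, M. I. (2020). On gradient descent ascent for nonconvex-concave minimax problems. In *International Conference on Machine Learning*, pages 6083–6093.

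Marrinan, L., Shanbhag, U. V., and Yousefian, F. (2025). On the sampling-based computation of Nash equilibria under uncertainty via the Nikaido-Isoda function. *arXiv preprint arXiv:2510.23851*.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Tsaknakis, I. and Hong, M. (2021). Finding first-order Nash equilibria of zero-sum games with the regularized Nikaido-Isoda function. In *International Conference on Artificial Intelligence and Statistics*, PMLR 130:1189–1197.
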